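# On the Sharp Linear Rate of a Damped Bregman Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the objective is $\mu$-strongly convex relative to the kernel, the Bregman proximal point algorithm (BPPA) with parameter $\lambda$ has a linear rate that does not depend on the kernel. We show that this property is lost when each step is shortened by a factor $\gamma\in(0,1)$. For strongly convex and smooth kernels with condition number at most $\kappa$, let $\rho$ be the worst-case convergence factor over all dimensions and feasible starting points. For $\gamma$ bounded away from zero, we prove that $1-\rho$ is within constant factors of
$$\frac{\gamma\lambda\mu(1+\lambda\mu)}{(1+\lambda\mu)^2+(1-\gamma)\kappa},$$
and that the ratio of the two tends to one as $(1-\gamma)\kappa/(1+\lambda\mu)^2\to\infty$. In the slow examples the objective is a multiple of the kernel, and the dimension does not grow with $\kappa$. For $\lambda\mu\le1$, we also determine the order of the worst-case rate of an inexact BPPA that reduces the optimality gap of each subproblem by a fixed factor of at least two.

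**Keywords.** Bregman proximal point algorithm; Damping; Linear convergence; Lower bound; Relative strong convexity.

## 1. Introduction

We are concerned with the convex program
$$\min_x f(x),\tag{1.1}$$
in which $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The proximal point algorithm (PPA) [1] solves (1.1) through quadratically regularized subproblems. Censor and Zenios [2] replaced the quadratic term by the Bregman distance $D_h$ of a kernel $h$; see also [3, 4]. One step of the resulting BPPA sends $x$ to
$$J(x)=\arg\min_z\Big\{f(z)+\frac1\lambda D_h(z,x)\Big\}.\tag{1.2}$$

Suppose that $f$ is $\mu$-strongly convex relative to $h$, with minimizer $x^*$. Guo and Zhu [5, Theorem 3.2] proved that
$$D_h(x^*,J(x))\le\frac1{1+\lambda\mu}D_h(x^*,x),\tag{1.3}$$
with the same factor for every Legendre kernel. For a strongly convex and smooth kernel with condition number $\kappa$, they also showed that $J$ is Lipschitz continuous with constant $\kappa/(1+\lambda\mu)$ [5, Proposition 3.1]. They left the linear convergence of the relaxed algorithm for future work. The standard relaxation [6] is
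$$p_k=J(x_k),\qquad x_{k+1}=(1-\gamma)x_k+\gamma p_k.\tag{1.4}$$
We study the range $0<\gamma<1$ and call (1.4) the damped BPPA.

For the Euclidean kernel, sharp linear rates of (1.4) are known [7]. Linear rates of Bregman gradient methods appear in [8–10], and sublinear lower bounds under relative smoothness in [11]. Since (1.2) is a difference-of-convex step for $(h+\lambda f)-h$, two recent papers on that method are also related: [12] analyzes extrapolated steps, which correspond to $\gamma\ge1$, and [13] damps by averaging gradients. For (1.4) itself, the Lipschitz estimate of [5] gives a contraction when $\lambda\mu>\kappa-1$, and a routine descent argument gives a factor that deteriorates with $\kappa$. In view of (1.3), one might expect this dependence on $\kappa$ to be an artifact of the proofs. We know of no earlier lower bound that decides the question.

We show that the dependence is real, and we compute it. For fixed $\gamma\in(0,1)$ and $\lambda\mu>0$, the worst-case factor of $\|x_k-x^*\|$, over all dimensions and all $x_0\in\operatorname{dom}f$, is
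$$\rho=1-(1+o(1))\,\frac{\gamma}{1-\gamma}\cdot\frac{\lambda\mu(1+\lambda\mu)}{\kappa}\qquad(\kappa\to\infty).\tag{1.5}$$
Thus any fixed amount of damping, however slight, makes the worst-case number of iterations grow linearly in $\kappa$. Our estimates are uniform in $\lambda\mu>0$ and in $\gamma$ bounded away from zero. In that range they have the following consequences.

- For fixed $\gamma$, the factor $\rho$ stays bounded away from one exactly when $\lambda\mu$ is at least of order $\sqrt\kappa$.
- For fixed $\lambda\mu$, it stays bounded away from one exactly when $1-\gamma=O(1/\kappa)$.
- For $\lambda\mu\le1$, an inexact BPPA needs relative accuracy $O(1/\kappa)$ in the subproblem values to keep $1-\rho$ of order $\lambda\mu$, and this accuracy suffices.

Section 2 collects definitions and auxiliary lemmas. Section 3 proves the upper bound, constructs the slow examples, and derives these consequences. Section 4 concludes.

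## 2. Preliminary

We first fix the class of problems and then prepare two tools for the lower bound.

**Definition 2.1.** A *kernel with condition number at most $\kappa$* is a differentiable function $h:\mathbb R^n\to\mathbb R$ that is $\alpha$-strongly convex and $\beta$-smooth (that is, $\nabla h$ is $\beta$-Lipschitz), where $\alpha>0$ and $\beta/\alpha\le\kappa$. Its Bregman distance is
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.$$

**Definition 2.2.** Let $\mu>0$. A proper lower semicontinuous convex function $f$ is *$\mu$-strongly convex relative to $h$* if $f-\mu h$ is convex.

**Remark 2.1.** This is equivalent to the inequality used in [5, Definition 2.7],
$$f(y)\ge f(x)+\langle g,y-x\rangle+\mu D_h(y,x)\qquad(g\in\partial f(x)).\tag{2.1}$$
One direction follows from the sum rule. Conversely, (2.1) makes $f-\mu h$ convex on the relative interior of $\operatorname{dom}f$, and continuity along segments extends this to $\operatorname{dom}f$. Such an $f$ is strongly convex, so $x^*$ and $J(x)$ exist and are unique.

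**Lemma 2.1.** [3, 14] *Let $h$ be $\alpha$-strongly convex and $\beta$-smooth. For all $x,y,z$:*

(i) $D_h(z,x)=D_h(z,y)+D_h(y,x)+\langle\nabla h(x)-\nabla h(y),y-z\rangle$;

(ii) $D_h(x,y)\ge\frac\alpha2\|x-y\|^2$;

(iii) $\frac1{2\beta}\|\nabla h(x)-\nabla h(y)\|^2\le D_h(x,y)\le\frac1{2\alpha}\|\nabla h(x)-\nabla h(y)\|^2$;

(iv) $\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\frac1\beta\|\nabla h(x)-\nabla h(y)\|^2$.

As in performance estimation, we shall prescribe a trajectory and then fit a kernel to it. The next lemma is a convenient form of the interpolation theorem of Taylor, Hendrickx and Glineur [15].

**Lemma 2.2.** *Let $\alpha,L>0$, and let $(X_a,\Gamma_a,H_a)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ be a countable family such that, for all $a,b$,*
$$H_a-H_b-\langle\Gamma_b,X_a-X_b\rangle\ge\frac\alpha2\|X_a-X_b\|^2+\frac1{2L}\|\Gamma_a-\Gamma_b\|^2.\tag{2.2}$$
*Then some $\alpha$-strongly convex and $(\alpha+L)$-smooth function $h$ satisfies $h(X_a)=H_a$ and $\nabla h(X_a)=\Gamma_a$ for all $a$.*

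*Proof.* By [15, Theorem 4], a finite family satisfying (2.2) with $\alpha=0$ is interpolated by a convex $L$-smooth function. Adding (2.2) for $(a,b)$ and $(b,a)$ gives $\langle\Gamma_a-\Gamma_b,X_a-X_b\rangle\ge\alpha\|X_a-X_b\|^2$, and hence
$$\|\Gamma_a-\Gamma_b-\alpha(X_a-X_b)\|\le\|\Gamma_a-\Gamma_b\|.$$
The cited theorem therefore applies to every finite subfamily of $(X_a,\Gamma_a-\alpha X_a,H_a-\frac\alpha2\|X_a\|^2)$. Exhaust the family by increasing finite subfamilies. Their interpolants have $L$-Lipschitz gradients and share a value and a gradient at one point. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ on compact sets. Adding $\frac\alpha2\|\cdot\|^2$ to the limit gives $h$. □

The following lemma will keep the dimension independent of $\kappa$. It is a spherical variant of Kahane's quasi-helices [16], and its proof uses Assouad's device of letting widely separated scales share a coordinate [17].

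**Lemma 2.3.** *For every $\omega>0$, there exist $N$ and $U:\mathbb R\to\mathbb R^N$ such that*
$$\big|\langle U(t),U(t')\rangle-e^{-|t-t'|}\big|\le\omega|t-t'|\qquad(t,t'\in\mathbb R).$$

*Proof.* Put $\epsilon=\min\{1/2,\omega/11\}$ and $a=1+\epsilon^2$. The probability measure $dP=2\,d\xi/(\pi(1+\xi^2))$ on $(0,\infty)$ has density at most $\xi^{-2}$, and $\int\cos(\xi s)\,dP=e^{-s}$ for $s\ge0$. For $j\in\mathbb Z$, let
$$P_j=P([a^j,a^{j+1}))\le a^{-j},\qquad V_j(t)=\sqrt{P_j}\,\exp(\mathrm i a^jt)\in\mathbb C.$$
Write $s=|t-t'|>0$ and $d_j=|V_j(t)-V_j(t')|$, so that $d_j^2=2P_j(1-\cos a^js)$. For $\xi\in[a^j,a^{j+1})$, we have $|\cos\xi s-\cos a^js|\le\min\{2,\epsilon^2\xi^2s^2\}$. The integral of this bound against $\xi^{-2}d\xi$ is $2\sqrt2\,\epsilon s$. Thus
$$\Big|\sum_jd_j^2-2(1-e^{-s})\Big|\le6\epsilon s.\tag{2.3}$$

Define $j_0\in\mathbb R$ by $a^{j_0}s=1$. Then $d_j\le a^{-j/2}\min\{2,a^js\}\le2\sqrt s\,a^{-|j-j_0|/2}$. For a large integer $m$, independent of $s$, it follows that
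$$\sum_{|j-l|\ge m}d_jd_l\le4s\,a^{-m/4}\Big(\frac2{1-a^{-1/4}}\Big)^2\le\epsilon s.\tag{2.4}$$
Choose an integer $j_-$ with $a^{j_-}\le\epsilon$. Then $\sum_{j<j_-}d_j^2\le2\epsilon s$. Put $P^-=\sum_{j<j_-}P_j>0$, and choose $j_+>j_-$ with $\big(\sum_{j>j_+}a^{-j/2}\big)^2\le\epsilon P^-$.

Define $Y(t)\in\mathbb C^m$ by letting its $l$th coordinate be the sum of $V_j(t)$ over $j>j_+$ with $j\equiv l\pmod m$. Then $\|Y(t)\|^2\le\epsilon P^-$. By (2.4) and (2.3),
$$\Big|\|Y(t)-Y(t')\|^2-\sum_{j>j_+}d_j^2\Big|\le\epsilon s,\qquad\|Y(t)-Y(t')\|^2\le6s.$$
Finally, choose $Z(t)>0$ so that
$$U(t)=\big((V_j(t))_{j_-\le j\le j_+},\,Y(t),\,Z(t)\big)$$
is a unit vector, identifying $\mathbb C$ with $\mathbb R^2$. Since $Z^2+\|Y\|^2$ is constant and $Z^2\ge P^-/2$,
$$|Z(t)-Z(t')|^2\le2\epsilon\|Y(t)-Y(t')\|^2\le12\epsilon s.$$
Altogether, $\|U(t)-U(t')\|^2$ differs from $2(1-e^{-s})$ by at most $21\epsilon s$. The claim follows because $\|U\|\equiv1$. □

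## 3. Sharp Linear Rate for the Damped Bregman PPA

Throughout this section, $0<\gamma<1$, $\lambda,\mu>0$ and $\kappa\ge1$. We write
$$\eta=\lambda\mu,\qquad q=1+\eta,\qquad\nu=\frac\eta q,\qquad\tau=\frac{1-\gamma}\gamma,\qquad\theta=\frac{\eta q}{\tau\kappa}.$$
The worst-case convergence factor of (1.4) is
$$\rho=\rho(\gamma,\eta,\kappa)=\sup\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k}.$$
The supremum runs over all $n$, all kernels $h$ on $\mathbb R^n$ with condition number at most $\kappa$, all $f$ that are $\mu$-strongly convex relative to $h$, and all $x_0\in\operatorname{dom}f$.

We begin with the upper bound. It uses the Lyapunov function of [5, Theorem 3.1] with a smaller weight on the Bregman distance.

**Theorem 3.1.** *Let $h$ have condition number at most $\kappa$, let $f$ be $\mu$-strongly convex relative to $h$, and let $\{x_k\}$ be generated by (1.4) from $x_0\in\operatorname{dom}f$. Suppose that $c\in(0,\eta)$ satisfies*
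$$\tau c+\frac c\theta\cdot\frac{(1+c)^2}{2(1-c/\eta)}\le1.\tag{3.1}$$
*Then $E_k=\lambda(f(x_k)-f(x^*))+cD_h(x^*,x_k)$ satisfies $E_{k+1}\le E_k/(1+c)$. In particular, $\rho\le(1+c)^{-1/2}$.*

*Proof.* Put $F=\lambda(f-f(x^*))$. Denote $x_k,p_k,x_{k+1}$ by $x,p,x^+$, and the gradients of $h$ at these points by $y,w,y^+$. All three points lie in $\operatorname{dom}f$, and $x^+-p=\tau(x-x^+)$. Let $\Delta=F(x)-F(x^+)$.

The optimality condition of (1.2) is $y-w\in\partial F(p)$. Thus $y-qw$ is a subgradient at $p$ of the convex function $\hat F=F-\eta h$, and
$$\hat F(x)-\hat F(x^+)\ge\gamma(\hat F(x)-\hat F(p))\ge\langle y-qw,x-x^+\rangle.$$
Both $h(x)-h(x^+)$ and $\langle y,x-x^+\rangle$ are at least $\langle y^+,x-x^+\rangle$. With Lemma 2.1(iv), this gives
$$\Delta\ge q\langle y^+-w,x-x^+\rangle=\frac q\tau\langle y^+-w,x^+-p\rangle\ge\frac q{\tau\beta}\|y^+-w\|^2.\tag{3.2}$$
The convexity of $\hat F$ and the identity
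$$(1-\gamma)h(x)+\gamma h(p)-h(x^+)=(1-\gamma)D_h(x,x^+)+\gamma D_h(p,x^+)$$
also give
$$F(p)\ge F(x^+)-\tau\Delta+\eta D_h(p,x^+).\tag{3.3}$$

By Lemma 2.1(i) and (2.1), $D_h(x^*,x)\ge qD_h(x^*,p)+D_h(p,x)+F(p)$. Moreover,
$$D_h(p,x)-D_h(p,x^+)=D_h(x^+,x)+\tau\langle y-y^+,x-x^+\rangle\ge0.$$
Together with (3.3), these inequalities yield
$$D_h(x^*,x)\ge q\big[D_h(x^*,p)+D_h(p,x^+)\big]+F(x^+)-\tau\Delta.$$
On the other hand,
$$D_h(x^*,x^+)=D_h(x^*,p)+D_h(p,x^+)+\langle y^+-w,p-x^*\rangle.\tag{3.4}$$
Hence $T=D_h(x^*,x)-F(x^+)-(1+c)D_h(x^*,x^+)$ satisfies
$$\begin{aligned}T&\ge\frac{(\eta-c)\alpha}2\|p-x^*\|^2-(1+c)\|y^+-w\|\,\|p-x^*\|-\tau\Delta\\&\ge-\frac{(1+c)^2}{2\alpha(\eta-c)}\|y^+-w\|^2-\tau\Delta\ \ge\ -\frac\Delta c,\end{aligned}$$
where the last step uses (3.2) and (3.1). Therefore $E_k-(1+c)E_{k+1}=\Delta+cT\ge0$. The bound on $\rho$ follows from $E_k\ge\frac{c\alpha}2\|x_k-x^*\|^2$. □

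**Remark 3.1.** As $\gamma\uparrow1$ with $\kappa$ fixed, every $c<\eta$ becomes admissible, and the estimate of [5, Theorem 3.1] is recovered in the limit. For fixed $\gamma$ and large $\kappa$, condition (3.1) allows only $c\approx2\theta$. For this to be sharp, $h$ must have its largest curvature between $x_{k+1}$ and $p_k$, on the part of the step that damping omits. It must also have its smallest curvature between $p_k$ and $x^*$.

We now build a trajectory on which this happens at every step, by letting a new coordinate start to move at each iteration. Fix $\gamma_0\in(0,1)$ and $0<\delta\le\gamma_0/60$. For a constant $K\ge16/\delta$ to be chosen, assume that
$$\gamma_0\le\gamma<1,\qquad\kappa\ge\frac{Kq^2}{1-\gamma}.\tag{3.5}$$
Set
$$\zeta=\sqrt{\gamma\delta\nu},\quad\sigma=1-\zeta^2,\quad\varepsilon=2(1+12\delta)\theta,\quad r=1-\varepsilon,\quad L=(1-\delta)(\kappa-1).$$
Since $\theta\le\gamma\nu/K$, we have
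$$\varepsilon\le\frac{4\gamma\nu}K\le\frac{\zeta^2}4,\qquad r\ge\frac12,\qquad r^4\ge\sigma,\qquad L\ge(1-2\delta)\kappa.\tag{3.6}$$

Let $\mathcal H$ be the weighted $\ell^2$ space on $\mathbb Z$ with weights $m_i=\varepsilon r^i$. Let $v_k$ be the indicator sequence of $\{i\ge k\}$, so that $\langle v_j,v_k\rangle=r^{\max\{j,k\}}$. Define
$$e_k=v_k-v_{k+1},\qquad g_k=\sum_{l\ge0}\sigma^le_{k-l},\qquad s_k=\sum_{l\ge1}(\sigma/r)^le_{k+l}.\tag{3.7}$$
Then $\|g_k\|^2=Gr^k$ and $\|s_k\|^2\le Gr^k$, where $G=\varepsilon/(1-\sigma^2/r)$. From $\sigma\le r<1$, we get
$$\varepsilon/2\le\zeta^2G\le\varepsilon.\tag{3.8}$$
Introduce the constants
$$A=(1-\delta)\nu\zeta^2G,\qquad M=\frac A{\zeta\varepsilon},\qquad a_0=A-\zeta^2\varepsilon\Big(\frac1q+\tau\Big),\qquad b=\frac{\tau a_0}2.$$
For $k\in\mathbb Z$, define the following vectors in $\mathcal H\times\mathcal H$:
$$\begin{aligned}x_k&=\big(g_k+v_{k+1},\ \ \zeta v_k\big),\\p_k&=\big((1-\delta\nu)g_k+v_{k+1},\ \ \zeta(v_{k+1}-\tau e_k)\big),\\w_k&=\big(g_k/q+v_{k+1},\ \ \zeta(e_k/q+v_{k+1})+Ms_k\big).\end{aligned}\tag{3.9}$$
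The identity $g_{k+1}=\sigma g_k+e_{k+1}$ gives
$$x_k-x_{k+1}=(\zeta^2g_k,\ \zeta e_k)=\gamma(x_k-p_k).\tag{3.10}$$

We call $x_k$ and $p_k$ the *data points of index $k$*. A data point $X$ is assigned the gradient $\Gamma(X)$ and the value $H(X)=\frac12\|X\|^2+\psi(X)$, where
$$\Gamma(x_k)=qw_k,\qquad\Gamma(p_k)=w_k,\qquad\psi(x_k)=0,\qquad\psi(p_k)=br^k.\tag{3.11}$$
The slack in (2.2), with $\alpha=1-\delta$, is
$$Q(X,Y)=H(X)-H(Y)-\langle\Gamma(Y),X-Y\rangle-\frac{1-\delta}2\|X-Y\|^2-\frac{\|\Gamma(X)-\Gamma(Y)\|^2}{2L}.$$
Let $\Lambda_{jk}$ be the sum of $m_i$ over $\min\{j,k\}\le i\le\max\{j,k\}$. It dominates each of $m_j$, $m_k$ and $|r^j-r^k|$.

**Proposition 3.1.** *If $K$ is large enough in terms of $\gamma_0$ and $\delta$, then under (3.5) any two different data points $X,Y$, of indices $j,k$, satisfy*
$$Q(X,Y)\ge\frac\delta{16}\,\zeta^2\min\{1,\tau^2\}\,\Lambda_{jk}.$$

*Proof.* The letter $C$ denotes constants that depend only on $\gamma_0$ and $\delta$. Put $\ell=\max\{j,k\}$. Let $\chi=1$ if one of $X,Y$ is an $x$-point and the other is a $p$-point, and let $\chi=0$ otherwise.

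By (3.8), $(1-\delta)\nu\varepsilon/2\le A\le\nu\varepsilon$. Since $1/q+\tau\le1/\gamma$, we also have $A-a_0\le\delta\nu\varepsilon\le3\delta A$. Consequently,
$$a_0\ge(1-\gamma)A,\qquad a_0\ge(1-3\delta)\frac{\nu\varepsilon}2,\qquad M\le\frac\nu\zeta\le C\zeta.\tag{3.12}$$
Using $\tau\nu\theta=\eta^2/\kappa$, (3.6) and $\delta\le1/60$, we obtain
$$2b\ge(1-3\delta)(1+12\delta)\frac{\eta^2}\kappa\ge(1+6\delta)\frac{\eta^2}L.\tag{3.13}$$

*Step 1: convexity.* We claim that
$$R(X,Y):=\psi(X)-\psi(Y)-\langle\Gamma(Y)-Y,X-Y\rangle\ge\chi\,br^\ell.\tag{3.14}$$

First let $Y=x_k$. The vector
$$z_k:=qw_k-x_k=(\eta v_{k+1},\ \eta\zeta v_{k+1}+qMs_k)$$
is nonnegative and supported on $i>k$. On that set the two components of $x_k$ equal $1$ and $\zeta$, and the components of every data point are bounded above by these same values. Thus $\langle z_k,X-x_k\rangle\le0$ and $R(X,x_k)\ge\psi(X)$, which gives (3.14).

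Now let $Y=p_k$. Increasing all indices by one multiplies inner products and $\psi$ by $r$, so we may assume $k=0$. Consider the affine function $\varphi(X)=\langle w_0-p_0,p_0-X\rangle$, where
$$w_0-p_0=\big(-(1-\delta)\nu g_0,\ \ \zeta(1/q+\tau)e_0+Ms_0\big).$$
Then $R(X,p_0)=\psi(X)-b+\varphi(X)$. We have $\langle g_0,g_j\rangle=G\sigma^{|j|}r^{\min\{j,0\}}$ for all $j$, and $\langle s_0,e_j\rangle=\varepsilon\sigma^j$ for $j\ge1$. By (3.10) and the choice of $M$,
$$a_j:=\varphi(x_j)-\varphi(x_{j+1})=\begin{cases}A(\sigma/r)^{|j|},&j<0,\\a_0,&j=0,\\0,&j>0.\end{cases}$$
In particular, $0\le a_j\le A$. Equation (3.10) also gives $\varphi(p_j)=\varphi(x_{j+1})-\tau a_j$. Since $\varphi(p_0)=0$, we find $\varphi(x_1)=2b$. Hence $\varphi(x_j)\ge2b$ and $R(x_j,p_0)\ge b$ for all $j$.

For $j>0$, we have $\varphi(p_j)=2b$, so $R(p_j,p_0)\ge0$. For $j<0$, we have $\psi(p_j)\ge b$, and (3.12) gives
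$$R(p_j,p_0)\ge\varphi(x_0)-\tau A=\frac{a_0-(1-\gamma)A}\gamma\ge0.$$
This proves (3.14).

*Step 2: separation.* Call a pair of the form $\{x_{i+1},p_i\}$ *exceptional*. For every other pair, the second component of $X-Y$ has entries of modulus at least $\zeta$ on the following nonempty interval of indices.

| Pair | Interval |
|---|---|
| $x_j,x_k$ with $j<k$ | $[j,k-1]$ |
| $p_j,p_k$ with $j<k$ | $[j+1,k]$ |
| $x_j,p_k$ with $j\le k$ | $[j,k]$ |
| $x_j,p_k$ with $j\ge k+2$ | $[k+1,j-1]$ |

Each interval omits at most the two end terms of the sum $\Lambda_{jk}$. As $r\ge1/2$, it follows that
$$\|X-Y\|^2\ge\tfrac14\zeta^2\Lambda_{jk}\qquad\text{for nonexceptional pairs}.\tag{3.15}$$
For an exceptional pair, the second component of $X-Y$ is $\pm\zeta\tau e_i$, so $\|X-Y\|^2\ge\frac12\zeta^2\tau^2\Lambda_{jk}$.

*Step 3: gradients.* For $j<k$ and $d=k-j$, we have $\langle s_j,s_k\rangle=\sigma^d\|s_j\|^2$. Hence, by (3.8) and $\sigma\le r$,
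$$\|s_j-s_k\|^2=\|s_j\|^2(1+r^d-2\sigma^d)\le2Gr^j\zeta^2\sum_{l=0}^{d-1}\sigma^l\le2(r^j-r^k).$$
Also $\|v_{j+1}-v_{k+1}\|^2\le|r^j-r^k|$ and $\eta=q\nu\le Cq\zeta$. With (3.12), this gives $\|z_j-z_k\|\le Cq\zeta\Lambda_{jk}^{1/2}$ for all $j,k$. By (3.8) and (3.10), $\|x_i-p_i\|\le C\zeta m_i^{1/2}$. Since $qw_i=x_i+z_i$, we conclude that
$$\|w_j-w_k\|\le\|X-Y\|+C\zeta\Lambda_{jk}^{1/2}.$$

For a nonexceptional pair, (3.15) turns this into $\|w_j-w_k\|\le C\|X-Y\|$. For an exceptional pair, $\|X-Y\|\le\|x_i-p_i\|$, and (3.6) yields
$$q^2\|w_j-w_k\|^2\le Cq^2\zeta^2\varepsilon r^\ell\le\frac CK\eta^2r^\ell.$$
Furthermore, $\zeta^2\le\delta$ and $G\le\varepsilon/\zeta^2\le C/K$. For large $K$, it follows that
$$\|w_\ell\|^2\le(1+G+2\zeta^2+2M^2G)r^\ell\le(1+3\delta)r^\ell.$$

The identities $qw_j-w_k=\eta w_j+(w_j-w_k)=\eta w_k+q(w_j-w_k)$ show that, in all cases,
$$\|\Gamma(X)-\Gamma(Y)\|\le\chi\eta\|w_\ell\|+q\|w_j-w_k\|.$$
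Square this using $(u+u')^2\le(1+\delta)u^2+(1+1/\delta)u'^2$. For large $K$, we get
$$\|\Gamma(X)-\Gamma(Y)\|^2\le\chi(1+6\delta)\eta^2r^\ell+Cq^2\|X-Y\|^2.\tag{3.16}$$

*Step 4: conclusion.* By definition,
$$Q(X,Y)=R(X,Y)+\frac\delta2\|X-Y\|^2-\frac1{2L}\|\Gamma(X)-\Gamma(Y)\|^2.$$
Insert (3.13), (3.14) and (3.16), and note that $2L\ge Kq^2$. This gives
$$Q(X,Y)\ge\Big(\frac\delta2-\frac CK\Big)\|X-Y\|^2\ge\frac\delta4\|X-Y\|^2$$
for large $K$. Step 2 now yields the assertion. □

The coefficient of $\Lambda_{jk}$ in Proposition 3.1 does not involve $\kappa$. This allows us to move the entire trajectory into a Euclidean space whose dimension does not involve $\kappa$ either.

**Theorem 3.2.** *For all $\gamma_0,\delta_0\in(0,1)$, there is $K\ge2$ with the following property. Given $\gamma\in[\gamma_0,1)$ and $\lambda,\mu>0$, there is a dimension $n$ such that, for every $\kappa\ge K(1+\lambda\mu)^2/(1-\gamma)$, one can find a kernel $h$ on $\mathbb R^n$ with condition number at most $\kappa$ and a point $x_0\ne x^*$ for which (1.4), applied to $f=\mu h$, satisfies*
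$$\|x_k-x^*\|>\frac12\left(1-(1+\delta_0)\frac{\gamma}{1-\gamma}\cdot\frac{\lambda\mu(1+\lambda\mu)}\kappa\right)^k\|x_0-x^*\|\qquad(k\ge0).\tag{3.17}$$
*Along this trajectory, $f(x_k)-f(x^*)=\frac\mu2\|x_k-x^*\|^2$.*

*Proof.* Take $\delta=\min\{\gamma_0/60,\delta_0/13\}$, and take $K$ from Proposition 3.1. For $\omega>0$ to be chosen, let $U:\mathbb R\to\mathbb R^N$ be given by Lemma 2.3. Set
$$t_0=\tfrac12\log(1/r),\qquad\tilde v_l=r^{l/2}U(lt_0).$$
Then $\|\tilde v_l\|=r^{l/2}$, and
$$\big|\langle\tilde v_l,\tilde v_{l'}\rangle-\langle v_l,v_{l'}\rangle\big|\le\omega r^{(l+l')/2}\sinh(|l-l'|t_0)=\frac\omega2|r^l-r^{l'}|.\tag{3.18}$$
Replace $v_l$ by $\tilde v_l$ in (3.7) and (3.9), keeping all scalar constants. This produces $\tilde x_k,\tilde p_k,\tilde w_k\in\mathbb R^{2N}$, which still satisfy (3.10). Assign gradients and values to the new points as in (3.11).

Let $C'$ denote constants that may depend on $\gamma,\eta,\delta$, but not on $\kappa$ or $\omega$. Note that $\sigma$ is independent of $\kappa$, that $M\le\nu/\zeta$, and that $\sigma/r\le\sigma^{3/4}$. Thus each component of $x_k$, $p_k$, $w_k$ or $qw_k$ has the form
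$$\sum_l\xi_lv_{k+l},\qquad|\xi_l|\le C'\sigma^{3|l|/4}.$$
By (3.6), these series converge absolutely before and after the replacement. Also $|r^{k+l}-r^k|\le|l|\sigma^{-|l|/4}m_k$, so
$$|r^{j+l}-r^{k+l'}|\le\big(1+|l|\sigma^{-|l|/4}+|l'|\sigma^{-|l'|/4}\big)\Lambda_{jk}.$$
Sum (3.18) against the coefficients. It follows that the inner product of any two of these vectors, with indices in $\{j,k\}$, changes by at most $C'\omega\Lambda_{jk}$.

Apart from the unchanged term $\psi(X)-\psi(Y)$, the quantity $Q(X,Y)$ is a linear combination of a fixed number of such inner products. Its coefficients are bounded because $L\ge1$. Hence $Q(X,Y)$ also changes by at most $C'\omega\Lambda_{jk}$. Moreover, $\|x_k\|^2=r^k\|x_0\|^2\ge r^k\ge\Lambda_{kk}$. By Proposition 3.1, we can therefore fix $\omega$, independently of $\kappa$, so that every new slack is nonnegative and
$$\tfrac12r^k\|x_0\|^2\le\|\tilde x_k\|^2\le\tfrac32r^k\|x_0\|^2.\tag{3.19}$$
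This also fixes $n=2N$.

Apply Lemma 2.2 with $\alpha=1-\delta$. It gives a kernel $h$ on $\mathbb R^n$ with condition number at most $(\alpha+L)/\alpha=\kappa$ such that
$$\nabla h(\tilde x_k)=q\tilde w_k=q\nabla h(\tilde p_k),\qquad h(\tilde x_k)=\tfrac12\|\tilde x_k\|^2.$$
For $f=\mu h$, the first relation is the optimality condition for $\tilde p_k=J(\tilde x_k)$. By (3.10), $\{\tilde x_k\}_{k\ge0}$ is a trajectory of (1.4). Since $\tilde x_k\to0$ and $\tilde w_k\to0$, we have $\nabla h(0)=0$ and $h(0)=0$. Thus $x^*=0$, and the formula for the function values follows.

Finally, (3.19) gives $\|\tilde x_k\|\ge3^{-1/2}r^{k/2}\|\tilde x_0\|>0$. Since $\theta\le\delta/16$,
$$\sqrt r=\sqrt{1-2(1+12\delta)\theta}\ge1-(1+13\delta)\theta\ge1-(1+\delta_0)\theta>0.$$
This proves (3.17). □

The two theorems together determine the worst-case rate, including (1.5).

**Corollary 3.1.** *Fix $\gamma_0\in(0,1)$, and let*
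$$\Phi=\frac{\gamma\lambda\mu(1+\lambda\mu)}{(1+\lambda\mu)^2+(1-\gamma)\kappa}.$$

(i) *There is $C_0$, depending only on $\gamma_0$, such that $\Phi/6\le1-\rho\le C_0\Phi$ for all $\gamma\in[\gamma_0,1)$, $\lambda\mu>0$ and $\kappa\ge1$.*

(ii) *Uniformly in $\gamma\in[\gamma_0,1)$ and $\lambda\mu>0$, both $(1-\rho)/\theta$ and $(1-\rho)/\Phi$ tend to one as $(1-\gamma)\kappa/(1+\lambda\mu)^2\to\infty$.*

*Proof.* Put $\vartheta=q^2/((1-\gamma)\kappa)$. Then $\theta=\gamma\nu\vartheta$ and $1/\Phi=1/(\gamma\nu)+1/\theta$.

(i) Take $c=\Phi/2\le\nu/2$. Then $2(1-c/\eta)\ge1+\nu$ and $(1+c)^2\le2(1+\nu)$. The left side of (3.1) is therefore at most $c/(\gamma\nu)+2c/\theta\le1$. Since $c\le1/2$, Theorem 3.1 gives $1-\rho\ge1-(1+c)^{-1/2}\ge c/3$.

For the other inequality, take $K$ from Theorem 3.2 with $\delta_0=1/2$. If $\vartheta\le1/K$, that theorem gives $1-\rho\le3\theta/2\le3\Phi$. If $\vartheta>1/K$, the example $h=\frac12\|\cdot\|^2$, $f=\mu h$ gives $1-\rho\le\gamma\nu\le(1+K)\Phi$.

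(ii) Fix $\delta_0\in(0,1)$ and take $c=2(1-\delta_0)\theta$. Each of $c$, $\tau c$ and $c/\eta$ is at most $2\vartheta$. Hence (3.1) holds once $\vartheta$ is small in terms of $\delta_0$. For $\vartheta$ small in terms of $\gamma_0$ and $\delta_0$, the two theorems give
$$(1-\delta_0)(1-2\vartheta)\theta\le1-\rho\le(1+\delta_0)\theta.$$
Since $\theta/\Phi=1+\vartheta$, both limits follow. □

Damping is also a simple model of an inexact proximal step. Let $\phi_k=\lambda(f-f(x^*))+D_h(\cdot,x_k)$, which is minimized at $p_k=J(x_k)$. An inner solver started at $x_k$ may be required to achieve
$$\phi_k(x_{k+1})-\phi_k(p_k)\le(1-\gamma)\big(\phi_k(x_k)-\phi_k(p_k)\big).\tag{3.20}$$
Define $\rho_{\rm in}$ in the same way as $\rho$, but allow all sequences that satisfy (3.20).

**Corollary 3.2.** *There is an absolute constant $C_1$ such that, for $0<\lambda\mu\le1$, $1/2\le\gamma<1$ and $\kappa\ge1$,*
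$$\frac1{12}\cdot\frac{\lambda\mu}{1+(1-\gamma)\kappa}\le1-\rho_{\rm in}\le C_1\,\frac{\lambda\mu}{1+(1-\gamma)\kappa}.$$

*Proof.* By convexity of $\phi_k$, the damped step satisfies (3.20). Thus $\rho_{\rm in}\ge\rho$, and Corollary 3.1(i) gives the right inequality.

For the left inequality, keep the notation from the proof of Theorem 3.1. Since $\phi_k(x)=F(x)$ and $\phi_k(x^+)\ge F(x^+)$, condition (3.20) implies $\tau\Delta\ge\phi_k(x^+)-\phi_k(p)$. Relative strong convexity gives $\phi_k(z)\ge\phi_k(p)+qD_h(z,p)$ for all $z$. Taking $z=x^+$ and $z=x^*$, we obtain
$$\tau\Delta\ge\frac q{2\beta}\|y^+-w\|^2,\qquad D_h(x^*,x)\ge F(x^+)-\tau\Delta+qD_h(x^*,p).$$
Use (3.4), and bound $D_h(p,x^+)$ from above by Lemma 2.1(iii). For $0<c<\eta$, completing the square as before gives
$$T\ge-\Big(\frac{(1+c)^2}{\eta-c}+1+c\Big)\frac{\|y^+-w\|^2}{2\alpha}-\tau\Delta\ge-\tau\Big(1+\frac{\kappa(1+c)}{\eta-c}\Big)\Delta.$$
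Choose $c=\eta/[4(1+(1-\gamma)\kappa)]$. Then $(1+c)/(\eta-c)\le5/(3\eta)$ and $\tau\le2(1-\gamma)\le1$, so $cT\ge-\Delta$. Hence $E_{k+1}\le E_k/(1+c)$ and $1-\rho_{\rm in}\ge c/3$. □

**Remark 3.2.** Additional differentiability does not improve guarantees that are uniform over the kernel. Mollifying the kernel of Theorem 3.2 preserves $\alpha$ and $\beta$, and approximates $\nabla h$ and its inverse uniformly. For $f=\mu h$, it therefore approximates $x^*$ and any finite part of the trajectory. Thus, for any prescribed number of steps, (3.17) holds with a $C^\infty$ kernel in the same dimension.

**Remark 3.3.** In dimension one, the loss is at most logarithmic in $\kappa$. Normalize $x^*=0$ and $h'(0)=0$, and let $x_0>0$. The map $J$ is nondecreasing, and $0\le h'(J(x))\le h'(x)/q$ for $x\ge0$. Hence $p_k\le p_0$ and $0\le x_k\le p_0+(1-\gamma)^kx_0$, which gives
$$h'(x_k)\le\big(q^{-1}+\kappa(1-\gamma)^k\big)h'(x_0).$$
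For fixed $\gamma$ and $\lambda\mu$, the derivative thus falls by a fixed factor every $O(1+\log\kappa)$ steps. The loss in (1.5) requires interaction between coordinates.

**Remark 3.4.** The loss disappears if gradients are averaged instead of points. Suppose that $\nabla h(x_{k+1})=(1-\gamma)\nabla h(x_k)+\gamma\nabla h(p_k)$. It is well known that $D_h(x^*,x)$ is a convex function of $\nabla h(x)$. Hence (1.3) gives $D_h(x^*,x_{k+1})\le(1-\gamma\nu)D_h(x^*,x_k)$, whatever the value of $\kappa$. The two forms of damping coincide for the Euclidean kernel.

## 4. Conclusions

The kernel-independent linear rate of BPPA does not survive damping of the iterates. For strongly convex and smooth kernels and $\gamma\in(0,1)$ bounded away from zero, we determined the worst-case value of $1-\rho$ up to constants, and found its exact leading term as $(1-\gamma)\kappa/(1+\lambda\mu)^2\to\infty$. For $\lambda\mu\le1$, the same examples identify the accuracy to which the subproblems must be solved. Two questions remain open: the least dimension in which the loss is linear in $\kappa$, and whether the constants can be taken uniform as $\gamma\to0$.
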